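\documentclass[11pt]{article}
\usepackage{fullpage,algorithm,algpseudocode,booktabs,amsmath,amssymb,amsthm}

\newcommand{\ceiling}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}

\title{Round-optimal $n$-Block Non-commutative Reduction,\\
and Broadcast on Balanced Binary Tree Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that $n$ indivisible blocks can be reduced in rank order over
$p\geq 2$ one-ported, bidirectional processors in
$n-1+\ceiling{\log_2 p}$ communication rounds, for any root and any
associative operator. This is optimal. Previous round-optimal algorithms
need a commutative operator, and the best logarithmic-latency bound known
to us without commutativity is $n+2\log_2 p+O(1)$.

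The same schedules make a fully connected network unnecessary for
round-optimal broadcast and reduction. They run without contention on a
balanced binary tree of switches whose links carry one message per
direction and round, provided a message traverses its whole path in one
round. Each processor finds its schedule in $O(\log p)$ word operations
without communication.

More generally, any binary tree of height $h$ can be prescribed, both as
the network and as the bracketing of the reduction, and $n-1+h$ rounds
suffice. Broadcast on any $d$-level tree hierarchy with such links
therefore takes at most $d-1$ rounds more than on the fully connected
network. We prove that a loss of $\Omega(d)$ rounds is unavoidable on some
hierarchies when $n$ is large. On square meshes with freely chosen routes
we obtain $n+\log_2 p+O(1)$ rounds.
\end{abstract}

\section{Introduction}

We consider broadcast and reduction of long messages in one-ported
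message-passing systems.

There are $p\geq 2$ processors with ranks $0,\ldots,p-1$, one of which is
the root. In a communication round, each processor may send one message
and receive one message, possibly with two different partners. In the
broadcast problem, the root has $n\geq 1$ indivisible blocks that all
processors need, and a message holds one block. In the reduction problem,
processor $r$ has operands $x_r^0,\ldots,x_r^{n-1}$, and the root needs
\[
x_0^j\circ x_1^j\circ\cdots\circ x_{p-1}^j,\qquad 0\leq j<n,
\]
for an associative operator $\circ$. Here a message holds one operand or
partial result for one block $j$. Local computation is not counted in the
number of rounds.

Let $q=\ceiling{\log_2 p}$. Both problems need $n-1+q$ rounds. In a
broadcast, some block has not left the root after $n-1$ rounds, and the
number of its copies at most doubles per round. In a reduction, a value
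available after $t$ rounds depends on at most $2^t$ processors. Thus the
root cannot complete a block in fewer than $q$ rounds, and it needs a
separate message to complete each block.

For broadcast on fully connected networks, the bound is attained by
several algorithms~\cite{BKS,Jia,KwonChwa,TraffRipke}, which extend the
result of Johnsson and Ho for hypercubes~\cite{JohnssonHo}.
Tr\"aff~\cite{Traff23} attains it on a circulant graph with schedules
computed in $O(\log p)$ time per processor, and obtains round-optimal
reduction by reversing them~\cite{Traff24}. Two assumptions limit the use
of these results.

The first is commutativity. A reversed broadcast combines operands in an
order dictated by its trees, and this order generally changes from block
to block. The Message-Passing Interface (MPI), however, admits
non-commutative operators. Floating-point sums that are to be independent
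of the root and of the block size even require a fixed bracketing. Rank
order is respected by the linear pipeline, with $n+p+O(1)$ rounds, and by
the two-tree algorithm of Sanders, Speck and Tr\"aff~\cite{SST}, with
$n+2\log_2 p+O(1)$ rounds when the root is the first or last processor.
Lowery and Langou~\cite{LoweryLangou} compare the commutative and
non-commutative algorithms. We know of no earlier rank-order algorithm
with $n+(1+o(1))\log_2 p$ rounds for all $n$.

The second assumption is that arbitrary pairs of processors can
communicate at the same time. Under the largest skip of the circulant
graph, almost all messages go between the lower and the upper half of the
ranks. On a clustered system, such messages compete for few links, and the
treatment of hierarchical systems is left open in~\cite{Traff23}. For one
block, Farley~\cite{Farley} showed that $q$ rounds of edge-disjoint paths
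suffice in every connected graph on the processors. For many blocks, there
are contention-free linear and binary tree pipelines for switched
clusters~\cite{PFY}, and a mesh pipeline whose start-up time is
proportional to the side length~\cite{WattsGeijn}. Tree packing gives
optimal bandwidth on general networks~\cite{Yang,ZhaoKrishnamurthy}, but
does not determine the number of rounds.

In this paper, we remove both assumptions with one construction.
Theorem~\ref{thm:tree} gives schedules of $n-1+h$ rounds that follow any
prescribed binary tree of height $h$. With a balanced tree, this settles
the round complexity of non-commutative reduction for all $n$, all $p$ and
all roots. It also gives round-optimal broadcast on a network with only
$2p-2$ links (Theorem~\ref{thm:main}). Section~\ref{sec:networks} treats
general hierarchies and meshes.

The closest earlier idea is due to Jia~\cite{Jia}, who lets two processors
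cooperate as one node of a power-of-two schedule in order to handle
arbitrary $p$. Our construction arose from applying such cooperation at
every level of a tree. The recursion has a simple closed form, which we
analyze directly: the processors form a ring, and the ring is reordered by
the Gray code map after every round.

\section{Algorithms}

We first state conditions under which a schedule solves both problems on a
given tree. We then describe the communication pattern and verify the
conditions for complete binary trees. Finally, we pass to arbitrary trees
and show how the schedules are computed. Rounds and blocks are numbered
from $0$, and the root processor is called $\rho$.

\subsection{Broadcast and reduction along a tree}
\label{sec:conditions}

A \emph{processor tree} $B$ is a rooted, ordered tree in which every inner
node has two children and whose leaves are the processors. The set of
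processors below a node is a \emph{cluster}. Single processors are
clusters, and so is the set $V$ of all processors. A cluster $C$ with
$|C|>1$ has a left \emph{half} $C'$ and a right half $C''$.

The tree plays two roles. As a bracketing, it defines the values
\[
X_j(\{r\})=x_r^j,\qquad X_j(C)=X_j(C')\circ X_j(C''),
\]
which make sense for any binary operator, associative or not. As a
network, it has a switch at each inner node and a bidirectional link for
each edge.

For all networks in this paper we use the circuit-switched model. A
message traverses its whole path within one round. Switches neither store,
copy nor combine messages. A schedule is \emph{contention-free} if no two
messages of a round use the same link in the same direction.

A schedule \emph{follows} $B$ if one can choose a \emph{head} $a_j(C)\in C$
for each block $j$ and cluster $C$ so that the following conditions hold.
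\begin{enumerate}
\item\label{c:port}
In each round, at most one message leaves and at most one message enters
each cluster.
\item\label{c:split}
If $|C|>1$, then $a_j(C)$ is one of $a_j(C')$ and $a_j(C'')$, and sends
block $j$ to the other. This is the \emph{split message} of $C$ for
block $j$.
\item\label{c:order}
For each block, the split message of a cluster is sent in an earlier round
than those of its halves.
\item\label{c:init}
If $a_j(V)\neq\rho$, an \emph{initial message} carries block $j$ from
$\rho$ to $a_j(V)$ in a round before the split message of $V$. All
messages are split messages or initial messages.
\end{enumerate}

\begin{theorem}
\label{thm:conditions}
A schedule that follows $B$ is one-ported, is contention-free on $B$, and
broadcasts all blocks. Reversing its messages and the order of its rounds
gives a one-ported, contention-free schedule that delivers $X_j(V)$ to
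$\rho$ for all $j$. In it, each processor applies the operator at most
once per round.
\end{theorem}
\begin{proof}
A message uses the link above a cluster exactly when it leaves or enters
that cluster. Condition~\ref{c:port} therefore excludes contention, and
for single processors it is the one-port restriction. The condition is
preserved by reversal.

By Conditions~\ref{c:split}--\ref{c:init} and induction from $V$
downwards, each head has block $j$ before it sends it. Since
$a_j(\{r\})=r$, every processor obtains the block.

For the reversed schedule, we show by induction from the leaves that
$a_j(C)$ obtains $X_j(C)$. When the reversed split message of $C$ is due,
the heads of the halves have $X_j(C')$ and $X_j(C'')$ by
Condition~\ref{c:order}. The message brings these values together at
$a_j(C)$, which combines them in this order. The reversed initial message,
if there is one, delivers $X_j(V)$ to the root. Each received message
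causes at most one application of the operator.
\end{proof}

If $a_j(V)\neq\rho$, block $j$ is eventually sent back to the root. That
message can be omitted in a broadcast, but it is essential in the
reduction, where it carries the root's own operand away. A root with
$0<\rho<p-1$ that kept its operands would need a left and a right partial
result for each block, and thus $2n$ rounds.

\subsection{The communication pattern}
\label{sec:pattern}

In this and the next subsection, $p=2^h$ with $h\geq 1$, and $B$ is the
complete binary tree. Its clusters are the aligned intervals
$\{y2^k,\ldots,(y+1)2^k-1\}$, which we call \emph{$k$-clusters}. We view
ranks as $h$-bit vectors, write $\oplus$ for bitwise exclusive or, and use
the Gray code map
\[
G(z)=z\oplus\floor{z/2}.
\]
Over $\mathrm{GF}(2)$ we have $G=I+S$, where $S$ is the right shift. Since
$S^h=0$, the map $G$ is invertible. The \emph{label} of processor $r$ in
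round $t$ is
\[
\lambda_t(r)=G^t(r\oplus\rho).
\]

\begin{observation}
\label{obs:clusters}
The bijection $\lambda_t$ maps $k$-clusters onto $k$-clusters, and
$\lambda_t(\rho)=0$. In particular, each residue modulo $2^k$ occurs
exactly once among the labels of a $k$-cluster.
\end{observation}
Indeed, the $k$-clusters are the cosets of the subspace
$\{0,\ldots,2^k-1\}$, which $G$ maps onto itself.

\begin{observation}
\label{obs:gray}
For $1\leq k\leq h$, we have $G(2^k-1)=2^{k-1}$. If $k\geq 2$,
$\beta\in\{0,1\}$ and $z\equiv\beta 2^{k-1}\pmod{2^k}$, then
\[
G(z)\equiv G(z\oplus(2^k-1))\equiv\beta 2^{k-2}\pmod{2^{k-1}}.
\]
\end{observation}
Bit $i$ of $G(z)$ is the sum of bits $i$ and $i+1$ of $z$. This gives the
first claim and the residue of $G(z)$. By linearity, the two images differ
only in bit $k-1$.

Define $D_t(k)=G^{-t}(2^k-1)$ for $0\leq k\leq h$. Flipping the lowest $k$
bits of the label of $r$ in round $t$ gives the label of processor
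$r\oplus D_t(k)$.

\begin{observation}
\label{obs:period}
Let $P=2^{\ceiling{\log_2 h}}<2h$. Then $G^P=I$, and
$D_t(k)=\floor{D_t(h)/2^{h-k}}$.
\end{observation}
The first claim holds because $(I+S)^P=I+S^P$ in characteristic two. The
second holds because $2^k-1=S^{h-k}(2^h-1)$ and $S$ commutes with $G$.

For the rounds $t=0,\ldots,n+h-2$, let
\[
m_t=\min\{h,\;n+h-1-t\}.
\]
In round $t$, the processor with label $z$ sends to the processor whose
label is obtained by decrementing the lowest $m_t$ bits of $z$ modulo
$2^{m_t}$. So in each of the first $n$ rounds, all processors form one
ring. In each later round, the rings are half as long as before.

\begin{lemma}
\label{lem:port}
This pattern satisfies Condition~\ref{c:port}.
\end{lemma}
\begin{proof}
By Observation~\ref{obs:clusters}, the labels of a $k$-cluster form an
aligned interval. If $k\geq m_t$, this interval is a union of rings, and
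no message leaves or enters it. If $k<m_t$, it is a contiguous part of one
ring. Then only its smallest label sends to the outside, and only its
largest label receives from the outside.
\end{proof}

\subsection{The send and receive schedules}

\begin{algorithm}[t]
\caption{Broadcast of $n$ blocks from root $\rho$, for processor $r$ out of
$2^h$. Blocks with negative index are skipped by both partners. The label
$0$ has $h$ trailing zeros.}
\label{alg:bcast}
\begin{algorithmic}
\State $z\gets r\oplus\rho$
\For{$t=0,1,\ldots,n+h-2$}
\State $m\gets\min\{h,\,n+h-1-t\}$
\State $e\gets\min\{m,\,\text{number of trailing zeros of }z\}$
\State $e'\gets\min\{m,\,\text{number of trailing ones of }z\}$
\State $\mathit{to}\gets r\oplus D_t(\min\{e+1,m\})$
\State $\mathit{from}\gets r\oplus D_t(\min\{e'+1,m\})$
\State $\textsf{Send}(\mathtt{buffer}[t-h+e],\mathit{to})\parallel
        \textsf{Recv}(\mathtt{buffer}[t-h+e'],\mathit{from})$
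\State $z\gets z\oplus\floor{z/2}$
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:bcast} assigns blocks to the pattern, and
Table~\ref{tab:example} shows an example. Decrementing the lowest $m$ bits
of $z$ flips exactly the lowest $\min\{e+1,m\}$ bits, so the algorithm uses
the pattern just described. The receiver's value of $e'$ equals the
sender's value of $e$. Hence the two partners name each other and agree on
the block.

\begin{table}[t]
\caption{The schedule for $p=8$, $n=3$ and $\rho=0$. An entry $s(j)$ means
that block $j$ is sent to processor $s$. Read from the bottom with all
messages reversed, it is a rank-order reduction.}
\label{tab:example}
\begin{center}
\begin{tabular}{llcccccccc}
\toprule
 & $r$ & 0 & 1 & 2 & 3 & 4 & 5 & 6 & 7\\
\midrule
$t=0$ & label & 0&1&2&3&4&5&6&7\\
 & send & 7(0)&--&--&--&--&--&--&--\\
\addlinespace
$t=1$ & label & 0&1&3&2&6&7&5&4\\
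 & send & 5(1)&--&--&--&--&--&--&2(0)\\
\addlinespace
$t=2$ & label & 0&1&2&3&5&4&7&6\\
 & send & 6(2)&--&1(0)&--&--&3(1)&--&4(0)\\
\addlinespace
$t=3$ & label & 0&1&3&2&7&6&4&5\\
 & send & 2(2)&0(0)&3(0)&1(1)&5(0)&7(1)&4(2)&6(0)\\
\addlinespace
$t=4$ & label & 0&1&2&3&4&5&6&7\\
 & send & 1(2)&0(1)&3(2)&2(1)&5(2)&4(1)&7(2)&6(1)\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\begin{proposition}
\label{prop:complete}
The schedule of Algorithm~\ref{alg:bcast} follows the complete binary tree
of height $h$.
\end{proposition}
\begin{proof}
Condition~\ref{c:port} is Lemma~\ref{lem:port}. Let $\beta_j=1$ for
$j\leq n-2$ and $\beta_{n-1}=0$. For $1\leq k\leq h$, put
\[
\tau_j(k)=j+\beta_j+h-k,
\]
which lies between $0$ and $n+h-2$. For a $k$-cluster $C$, define
$a_j(C)$ as the processor $r\in C$ with
\begin{equation}
\label{eq:head}
\lambda_{\tau_j(k)}(r)\equiv\beta_j2^{k-1}\pmod{2^k}.
\end{equation}
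It exists and is unique by Observation~\ref{obs:clusters}.

Consider what $a_j(C)$ does in round $t=\tau_j(k)$. If $j\leq n-2$, then
$m_t=\min\{h,n-2-j+k\}\geq k$ and $e=k-1$. If $j=n-1$, then $m_t=k$ and
$e=k$. In both cases, $t-h+e=j$ and $\min\{e+1,m_t\}=k$. Thus $a_j(C)$
sends block $j$ to the processor $b$ whose label differs from its own in
exactly the lowest $k$ bits. By Observation~\ref{obs:clusters}, $b$ lies in
the other half of $C$.

If $k=1$, the processors $a_j(C)$ and $b$ are trivially the heads of the
halves. If $k\geq 2$, Observation~\ref{obs:gray} shows that in round
$t+1=\tau_j(k-1)$ both have labels congruent to $\beta_j2^{k-2}$ modulo
$2^{k-1}$. By~\eqref{eq:head}, they are again the heads of the halves.
This proves Conditions~\ref{c:split} and~\ref{c:order}.

The head $a_{n-1}(V)$ has label $0$ and is the root. For $j\leq n-2$, the
root sends block $j$ in round $j$ to the processor with label $2^h-1$. In
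round $j+1=\tau_j(h)$, that processor has label $2^{h-1}$, so it is
$a_j(V)$. This is the initial message.

It remains to check that there are no other messages. Consider a message
with block $j=t-h+e\geq 0$ in round $t$.
\begin{itemize}
\item If $e<m_t$, then $j\leq t-h+m_t-1\leq n-2$ and $t=\tau_j(e+1)$. The
sender satisfies~\eqref{eq:head} with $k=e+1$, so this is a split message.
\item If $e=m_t$ and $t\leq n-2$, then $m_t=h$. The sender is the root, and
this is an initial message.
\item If $e=m_t$ and $t\geq n-1$, then $j=n-1$ and $t=\tau_j(m_t)$. The
sender satisfies~\eqref{eq:head} with $k=m_t$, so this is a split message.
\end{itemize}
This proves Condition~\ref{c:init}.
\end{proof}

\subsection{Arbitrary trees and the schedule computation}

Condition~\ref{c:port} says that every cluster looks like a single
one-ported processor from the outside. A processor can therefore take the
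place of a whole cluster at no cost in rounds.

\begin{theorem}
\label{thm:tree}
For every processor tree $B$ of height $h\geq 1$, every root and every
$n\geq 1$, there is a schedule of $n-1+h$ rounds that follows $B$. Hence
broadcast, and reduction with bracketing $B$ for any binary operator, can
be done in $n-1+h$ rounds without contention on $B$.
\end{theorem}
\begin{proof}
Extend each leaf of depth $h-\ell$ by a complete binary tree of height
$\ell$. This gives $2^h$ \emph{virtual} processors, and each actual
processor \emph{owns} a cluster of them. Run Algorithm~\ref{alg:bcast} on
the virtual processors, with a virtual root owned by the actual root.
Replace all senders, receivers and heads by their owners, and discard the
messages from a processor to itself.

Every cluster of $B$ corresponds to a virtual cluster, so
Condition~\ref{c:port} is inherited. The discarded messages are exactly the
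split messages of the added subtrees. Indeed, every other split message
joins the two halves of a cluster of $B$, and every initial message joins
the two halves of $V$. Thus Conditions~\ref{c:split}--\ref{c:init} are
inherited as well. Now apply Theorem~\ref{thm:conditions}.
\end{proof}

In the following, word operations include shifts, bitwise operations and
counting trailing zeros. A word holds a virtual rank or a round number.

\begin{proposition}
\label{prop:time}
Given $h$, the virtual root and its own virtual cluster, a processor can
build tables of $O(h)$ words in $O(h)$ operations. For any $n$ and any
round, the tables yield in $O(1)$ operations the blocks it sends and
receives and the virtual ranks of its partners.
\end{proposition}
\begin{proof}
By Observation~\ref{obs:period}, applying $G$ to $2^h-1$ a total of $P$
times lists all values $D_t(h)$. Each $D_t(k)$ is then found by a table
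lookup and a shift.

Let the processor own the $\ell$-cluster $C$. Let $v_t\in C$ be the virtual
processor whose label $z_t$ in round $t$ is divisible by $2^\ell$. By the
proof of Lemma~\ref{lem:port}, only $v_t$ can send out of $C$, and only
$v_t\oplus D_t(\ell)$, with label $z_t+2^\ell-1$, can receive from outside.
It suffices to evaluate the loop body of Algorithm~\ref{alg:bcast} for
these two, and to ignore partners in $C$.

The rank $v_0$ agrees with the virtual root in its lowest $\ell$ bits, so
$(v_0,z_0)$ is found in constant time. If $2^\ell$ divides $G(z_t)$, then
$(v_{t+1},z_{t+1})=(v_t,G(z_t))$. Otherwise
$G(z_t)\equiv 2^{\ell-1}\pmod{2^\ell}$, and Observation~\ref{obs:gray}
gives
\[
(v_{t+1},z_{t+1})=
\bigl(v_t\oplus D_t(\ell),\;G(z_t)\oplus 2^{\ell-1}\bigr).
\]
These pairs depend only on $t\bmod P$, so $P<2h$ of them are tabulated.
\end{proof}

The same tables serve for the reduction. A received partial result is the
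left operand exactly when it comes from a smaller virtual rank. The values
that the root receives in the reversed rounds $t\leq n-2$ are final
results. We can now state the main theorem.

\begin{theorem}
\label{thm:main}
Let $p\geq 2$ and $n\geq 1$. For any root and any associative operator,
rank-order reduction of $n$ blocks can be done in the optimal number of
$n-1+\ceiling{\log_2 p}$ rounds, with a bracketing that depends only on
$p$. The reduction and the corresponding round-optimal broadcast are
contention-free on a binary tree network of height $\ceiling{\log_2 p}$
that also depends only on $p$. Each processor computes its schedule
without communication, using $O(\log p)$ word operations in advance and
$O(1)$ per round.
\end{theorem}
\begin{proof}
Take $h=q$ and $c=2^q-p$. Let processor $r<c$ own the virtual ranks $2r$
and $2r+1$, and let processor $r\geq c$ own $r+c$. This defines a processor
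tree of height $q$ whose leaves are in rank order. The owner of virtual
rank $v$ is $\floor{v/2}$ if $v<2c$, and $v-c$ otherwise. Apply
Theorem~\ref{thm:tree} and Proposition~\ref{prop:time}. The lower bound was
given in the introduction.
\end{proof}

Unlike the circulant pattern of~\cite{Traff23}, our pattern depends on the
root. In general this is necessary to avoid contention, however the
processors are placed in the network.

\begin{proposition}
\label{prop:symmetric}
Let $p=2^q$ and $n>q$. Fix a permutation of to-processors for each of
$n-1+q$ rounds, and suppose that every root can broadcast $n$ blocks with
this pattern. In each such broadcast, and for each set $C$ of $p/2$
processors containing its root, some round has at least $p/(2q)$ messages
leaving $C$.
\end{proposition}
\begin{proof}
Some block has not left the root after $n-1$ rounds. Since this applies to
every root, the last $q$ rounds of the pattern contain a time-respecting
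path from each processor to each other one. An edge in the $i$th of these
rounds can be reached from at most $2^{i-1}$ processors and leads to at
most $2^{q-i}$. It thus serves at most $p/2$ of the $p^2/4$ pairs from $C$
to its complement. Hence at least $p/2$ edges of these rounds leave $C$.

All these edges carry messages. The non-root processors need $n(p-1)$
messages, and the first $q$ rounds deliver at most $p-1$. So each of them
receives a message in each of the last $n-1\geq q$ rounds.
\end{proof}

\section{Hierarchical Systems and Meshes}
\label{sec:networks}

\subsection{Schedules for hierarchies}

A \emph{$d$-level hierarchy} is a tree network of height $d$ with the
processors at its leaves and with switches of arbitrary degree. The
processors below a node form a \emph{group}. A schedule is contention-free
exactly when at most one message leaves and at most one enters each group
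per round. For $d=2$, this models a cluster of multi-processor compute
nodes, possibly of different sizes, each with one network port. A
hierarchy is \emph{uniform} with degrees $N_1,\ldots,N_d\geq 2$ if every
node of depth $i-1$ has $N_i$ children.

\begin{theorem}
\label{thm:hierarchy}
On every $d$-level hierarchy and for every root, $n$ blocks can be broadcast
without contention in at most $(n-1+q)+(d-1)$ rounds. If the leaves are in
rank order, contention-free rank-order reduction takes at most
$(n-1+q)+2d$ rounds.

On a uniform hierarchy, both bounds can be replaced by
$n-1+\sum_{i=1}^d\ceiling{\log_2 N_i}$. This is optimal among the
contention-free broadcasts in which no block enters a group twice.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:tree}, it suffices to find a low processor tree in
which every group is a cluster. We use the standard construction of prefix
codes. Give each leaf the width $W=1$. Give each other group, as its
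width, the least power of two that is at least the sum of the widths of its
children. Within an interval of this width, place the children's intervals
consecutively in order of decreasing width. Each then starts at a multiple
of its width. In this way, all groups become subtrees of a complete binary
tree with $W(V)$ leaves. Delete the subtrees that contain no processor, and
contract the nodes with one child.

Rounding at most doubles the total width at each level. The widths of the
children of $V$ therefore sum to at most $2^{d-1}p$, and the height is at
most $q+d-1$.

To preserve rank order, place the children from left to right instead,
each at the next free multiple of its width, and round the length used up
to a power of two. The gap before a child is smaller than its width. This
costs at most another factor of two per level, so the height is at most
$q+2d$. In a uniform hierarchy, siblings have equal widths, neither sorting
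nor gaps are needed, and the height is at most
$\sum_i\ceiling{\log_2 N_i}$.

In a schedule that follows a tree, block $j$ can enter a cluster $C$ only
at $a_j(C)$, which receives it at most once. So no block enters a group
twice. Now consider any contention-free broadcast with this property, and
a block that has not left the root after $n-1$ rounds. The number of
children of $V$ that have this block at most doubles per round. Some child
$C_1$ therefore first gets it after at least $n-1+\ceiling{\log_2 N_1}$
rounds. At that time, exactly one child of $C_1$ has the block, and no
further copy comes from outside. So some child of $C_1$ gets it at least
$\ceiling{\log_2 N_2}$ rounds later. Continuing down to a leaf proves the
bound.
\end{proof}

For example, take $36$ compute nodes with $32$ processors each, the
dimensions of the system used in~\cite{Traff23}. The theorem gives
$n-1+6+5$ rounds with one port per node. Since
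$\ceiling{\log_2 1152}=11$, this is optimal even for a fully connected
network.

\subsection{A lower bound for hierarchies}

We next show that a loss proportional to $d$ can be necessary, even if
blocks may enter a group any number of times. We do not optimize the
constant.

\begin{theorem}
\label{thm:lower}
On the uniform $d$-level hierarchy with all degrees $5$, where $p=5^d$,
every contention-free broadcast of $n\geq 18d^2p$ blocks takes at least
$n+\log_2 p+d/400-5$ rounds.
\end{theorem}

Fix a child $K$ of $V$ that does not contain the root, and let
$s=|K|=5^{d-1}$. The \emph{delay} of a block is the mean, over $r\in K$, of
the number of rounds from its first arrival in $K$ to its first arrival at
$r$. A block is \emph{good} if it enters every group contained in $K$
exactly once. These groups include $K$ and its single processors.

\begin{lemma}
\label{lem:delay}
A good block has delay at least $A=(d-1)(\log_2 5+1/400)-1$.
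\end{lemma}
\begin{proof}
The messages that carry the block inside $K$ form a spanning tree of $K$.
We ignore messages that leave $K$. Retime the tree so that the block enters
$K$ at time $0$, and each processor sends its messages in their original
order in the rounds immediately after its arrival time $a(r)$. This does
not increase the delay. Any contention it creates is irrelevant to the
argument.

Let $f(r)$ be $a(r)$ plus the number of messages that $r$ sends. Give
processor $r$ the weight $w(r)=2^{-f(r)}$, and give a message at time $i$
the weight $2^{-i}$. Then $w(r)$ is the weight of its incoming message
minus the weights of its outgoing messages. By summation, the same holds
for the total weight $w(C)$ of each group. In particular, $w(K)=1$.

For a group $C$ with children $C_1,\ldots,C_5$, put
\[
\Delta(C)=\frac15\sum_{i=1}^5\log_2\frac{w(C)}{5w(C_i)}.
\]
By concavity of the logarithm, $\Delta(C)\geq 0$. Writing each $w(r)$ as a
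telescoping product along the path from $K$ to $r$ gives
\begin{equation}
\label{eq:chain}
\frac1s\sum_{r\in K}f(r)=\log_2 s+
\sum_{C\subseteq K,\ |C|>1}\frac{|C|}{s}\,\Delta(C),
\end{equation}
where the last sum is over groups.

We claim that $\Delta(C)>1/200$ if at most one message leaves $C$. Let the
message entering $C$ have weight $2^{-a}$. Then $w(C)=x2^{-a}$, where
$x=1$ or $x=1-2^{-i}$ for some $i\geq 1$. Thus $x\in\{1/2\}\cup[3/4,1]$.
Exactly four messages go between different children of $C$, so the
children have at most five outgoing messages in total. There are two cases.
\begin{itemize}
\item Some child $C_i$ has no outgoing message. Its weight is a power of
two. Hence $w(C)/w(C_i)$ is $x$ times a power of two, and does not lie
strictly between $4$ and $6$.
\item Every child has exactly one outgoing message. The block then visits
the five children along a path, and the weights of the entering messages
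at least halve at each step. The last child has $w(C_i)\leq 2^{-a-4}$, so
$w(C)/w(C_i)\geq 8$.
\end{itemize}
In both cases, some child has a share $y=w(C_i)/w(C)$ with $y\leq 1/6$ or
$y\geq 1/4$. Concavity, applied to the other four children, gives
\[
\Delta(C)\geq g(y)=
\frac15\log_2\frac1{5y}+\frac45\log_2\frac4{5(1-y)}.
\]
The function $g$ is convex with its minimum at $1/5$. Since $g(1/6)>0.0054$
and $g(1/4)>0.01$, the claim follows.

On a level of $K$ with $M$ groups, exactly $M-1$ messages go between
different groups. At least half of these groups therefore have at most one
outgoing message. So each of the $d-1$ levels contributes at least $1/400$
to the last sum in~\eqref{eq:chain}. Finally,
$\sum_r(f(r)-a(r))=s-1$, so the mean of $a(r)$ exceeds the mean of $f(r)$
minus one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let the broadcast take $n+L$ rounds. Then $L\geq 0$, and we may assume
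$L\leq 3d$, since otherwise the bound holds. There are fewer than $2s$
groups in $K$. Each is entered by every block, and by at most $n+L$
messages in all. Hence at least $n-2sL$ blocks are good.

The blocks first enter $K$ in distinct rounds, whose numbers sum to at
least $0+1+\cdots+(n-1)$. They also first arrive at any fixed $r\in K$ in
distinct rounds, whose numbers sum to at most $L+(L+1)+\cdots+(L+n-1)$.
The delays of all blocks therefore sum to at most $nL$.

Delays are non-negative. If $A>0$, Lemma~\ref{lem:delay} gives
$L\geq A-2sLA/n\geq A-1$, because $L,A\leq 3d$ and $n\geq 18d^2p$. If
$A\leq 0$, then $L\geq A-1$ holds trivially. It remains to note that
$A-1\geq\log_2 p+d/400-5$.
\end{proof}

Together, Theorems~\ref{thm:hierarchy} and~\ref{thm:lower} show that, as
$d$ grows and for $n\geq 18d^2p$, the optimum on these hierarchies exceeds
$n-1+q$ by $\Theta(d)$.

\subsection{Schedules for meshes}

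Theorem~\ref{thm:tree} applies to any network into which a processor tree
can be mapped as follows. Each leaf is mapped to its processor, the inner
nodes are mapped to arbitrary network nodes, and the edges are mapped to
pairwise edge-disjoint paths, possibly of length zero. Messages routed
along these paths do not contend.

\begin{theorem}
\label{thm:mesh}
On a circuit-switched $s\times s$ mesh of $p=s^2$ one-ported processors,
with freely chosen routes, $n$ blocks can be broadcast from any root without
contention in $n+\log_2 p+O(1)$ rounds.
\end{theorem}
\begin{proof}
First, any rooted subtree of the mesh of depth $\delta$ yields a processor
tree on its nodes, of height at most $3\delta$, that uses only its edges.
To see this, recursively join the processor at a node $v$ and the trees of
its at most four children by a binary tree of height at most three, with
all new inner nodes mapped to $v$. This settles the case $s<8$.

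Otherwise, choose $k\geq 1$ with $2^{k+2}\leq s<2^{k+3}$. We use the
classical H-tree layout in the grid $\{1,\ldots,2^{k+1}-1\}^2$. The center
is joined horizontally to the two points at distance $2^{k-1}$, these are
joined vertically to the centers of the four quadrants, and the
construction is repeated in each quadrant. This draws a complete binary
tree of height $2k$ with edge-disjoint paths, using at most three edges at
any grid point. Its leaves are the points with two odd coordinates.

Stretch the drawing by mapping each coordinate $i$ to
$2\floor{is/2^{k+2}}$. It now runs along even rows and columns and avoids
the boundary of the mesh $\{1,\ldots,s\}^2$. Every mesh node is within
constant distance of a leaf.

Call an edge \emph{free} if the drawing does not use it. All edges along
odd rows and columns are free. Every node with two even coordinates has a
free edge, since the drawing uses at most three edges at an interior node
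and none at the boundary. Thus every node is within two free edges of a
node with two odd coordinates. Between two such nodes there is a shortest
mesh path that consists of free edges. Hence every node has a free path of
constant length to a leaf.

A breadth-first search from all leaves along free edges therefore gives a
spanning forest of constant depth. Replace each leaf by the processor tree
of its component in this forest. The resulting processor tree has height
$2k+O(1)\leq\log_2 p+O(1)$ and is mapped as required.
\end{proof}

\section{Summary}

We showed that rank-order reduction of $n$ indivisible blocks on $p$
one-ported processors takes exactly $n-1+\ceiling{\log_2 p}$ rounds for
every root. For both broadcast and reduction, a circuit-switched balanced
binary tree attains the same bound as the fully connected network. The
schedules take $O(\log p)$ time to compute, like those of~\cite{Traff23}.
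Our results count rounds, and we have not evaluated an implementation.

Because the pattern depends on the root, it does not replace the circulant
pattern in the all-to-all broadcast of~\cite{Traff23}.
Proposition~\ref{prop:symmetric} shows that root independence, round
optimality and freedom from contention on a balanced tree cannot in general
be had together. It remains open to find the exact optimum for a given
hierarchy when blocks may enter a group repeatedly. For two levels, our
bounds leave a gap of at most one round.

\end{document}
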